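# A SHORT CONVERGENCE PROOF FOR IMPLICIT FILTERING WITH QUADRATICALLY DECAYING NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Gilmore–Kelley convergence theorem for implicit filtering on a box. The objective is a smooth function satisfying a projected gradient error bound, plus a small perturbation that decays quadratically, down to a floor, near the minimizer. The scales start large and stay above the floor, the termination tolerance is large enough, and the line search may take sufficiently short steps. One sweep through the scales then returns a minimum at all scales, provided the tolerance exceeds a threshold that depends on the ratio of successive scales. An example shows that this dependence, absent from the original proof, cannot be removed. With restarts it is not needed.

**Key words.** implicit filtering, projected gradient algorithm, error bound, noisy optimization

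**AMS(MOS) subject classifications.** 65K05, 90C30, 90C56

## 1. Introduction.

In this paper we reprove the convergence theory of Gilmore and Kelley [7] for implicit filtering. The problem is to minimize a smooth function $f$ on a box
$$\Omega=\{x\in R^N \mid l^i\le x^i\le u^i\}$$
when only $\hat f=f+\phi$ can be evaluated. The perturbation $\phi$ may be discontinuous, but it decays quadratically, down to a floor, near the minimizer $x^*$ of $f$. The method runs a finite difference version of the projected gradient algorithm [2] for a decreasing sequence of difference steps $h$, called scales.

We recall the algorithm in § 2 and locate the points that pass its termination test at every scale in § 3. The main result, Theorem 4.2, is in § 4, and the analysis of a single scale is in § 5. Theorems 3.1, 4.1, and 4.2 carry the same numbers as in [7]. All references to [7] are to the preprint of January 12, 1994.

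The proof in [7] is the only earlier one we know. It uses an induction to locate minima at all scales, and four lemmas, ending in a quadratic inequality, to find an interval of acceptable step lengths. Two points are left open there. The hypothesis that ties $h$ to the distance from $x^*$ is not checked after the first step at a given scale, and the final iterate is not tested at the earlier scales.

Later analyses of implicit filtering [3], [8] are asymptotic. They assume that the noise seen along the iteration is small relative to the scale, which here has to be proved. Line searches for bounded noise are studied in [1] and [9], with a relaxed Armijo condition. Tran, Du, and Zhang [11] treat quadratically decaying noise, for an unconstrained strongly convex problem and a Gaussian smoothing method with a fixed step.

Our approach is to work in the set $B_h$ where the bound on the noise is at most $h^2$. There $\hat f$ obeys a Taylor estimate with an extra error of order $h^2$. This one estimate shows that a single, fixed step length is acceptable. Together with quadratic growth of $f$, it also shows that the iterates stay in $B_h$. No interval of step lengths is needed, and Theorem 4.2 no longer depends on Theorem 3.1, whose proof becomes a look at one scale. Both open points are settled along the way. We make explicit two conditions that cannot be dropped, one on the line search and one on the ratio of the scales; see § 4.

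The tools are not new. The estimate of the differencing error, the constant $K$, and the passage from one scale to the next come from [7]. The Taylor estimate is a two-sided form of the inexact oracle of Devolder, Glineur, and Nesterov [4]. The bound on the objective after one step is the cost-to-go estimate of Luo and Tseng [10]. That an error bound implies quadratic growth is also known; see Drusvyatskiy and Lewis [5] and the references there. We prove it by a perturbed minimization in the spirit of Ekeland [6]. Apart from Taylor's theorem and elementary properties of projections, everything we use is proved below.

## 2. Specification of the Algorithm.

Let $\|\cdot\|$ be the Euclidean norm, $\mathcal P$ the projection onto $\Omega$, and $\nabla_h$ a gradient formed from forward, backward, or centered differences with step $h>0$. Fix $\bar\tau,\bar\alpha>0$ and $\sigma,\beta\in(0,1)$. For $x\in\Omega$ put
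$$x(\alpha)=\mathcal P(x-\alpha\nabla_h\hat f(x)),\qquad r_h(x)=\|x-x(1)\|.$$
We say that $x$ *passes at scale* $h$ if $r_h(x)\le\bar\tau h$. The scales are $h_k=\mu^kh_0$, with $\mu\in(0,1)$. The following algorithms and definition are those of [7].

**ALGORITHM 2.1.** `projgrad`$(x,h)$

1. If $x$ passes at scale $h$, stop successfully.
2. Among the numbers $\alpha=1,\beta,\beta^2,\dots$ with $\alpha\ge\bar\alpha$, take the first for which
$$\hat f(x)-\hat f(x(\alpha))\ge\sigma\|x-x(\alpha)\|^2/\alpha. \tag{2.1}$$
If there is none, stop unsuccessfully.
3. Replace $x$ by $x(\alpha)$ and return to step 1.

**ALGORITHM 2.2.** `imfilter`: call `projgrad`$(x,h_k)$ for $k=1,\dots,m$. We call this a *sweep*.

**ALGORITHM 2.3.** `allscale`: repeat `imfilter` until no call in a sweep changes $x$.

**DEFINITION 2.1.** *A point is a minimum at all scales if none of the calls* `projgrad`$(\cdot,h_k)$, $1\le k\le m$, *moves it.*

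In particular, a point that passes at $h_1,\dots,h_m$ is a minimum at all scales.

## 3. Minima at All Scales: Characterization.

We keep the hypotheses of [7], writing $M$ for the constant $M_\phi$ used there. Let
$$e(x)=\|x-x^*\|,\qquad \rho(x)=\max\{e(x),e_-\},\qquad r(x)=\|x-\mathcal P(x-\nabla f(x))\|.$$

**ASSUMPTION 3.1.** *The box has $D_\Omega=\max_i(u^i-l^i)<\infty$. On $\Omega$ the function $f$ has a global minimizer $x^*$ and an $L$-Lipschitz gradient. There are $c_0,c_1,M>0$ and $e_-\ge0$ such that, for $x\in\Omega$,*
$$r(x)\ge c_0e(x),\qquad \|\nabla_hf(x)-\nabla f(x)\|\le c_1h,\qquad |\phi(x)|\le M\rho(x)^2.$$

If the differences use points outside $\Omega$, the bound on $\phi$ is understood to hold at those points too.

The map $x\mapsto x-\mathcal P(x-\nabla f(x))$ is $(L+2)$-Lipschitz and vanishes at $x^*$, so
$$c_0e(x)\le r(x)\le(L+2)e(x). \tag{3.1}$$
At the points used by $\nabla_h\phi(x)$ we have $|\phi|\le M(\rho(x)+h)^2\le4M\max\{\rho(x),h\}^2$. Since $\mathcal P$ is nonexpansive,
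$$|r_h(x)-r(x)|\le\|\nabla_h\hat f(x)-\nabla f(x)\|\le c_1h+8\sqrt N\,M\max\{\rho(x),h\}^2/h. \tag{3.2}$$
Throughout the paper
$$K=\max\{1,\;2(\bar\tau+c_1)/c_0\}.$$
This is no larger than the constant $K$ in [7].

**THEOREM 3.1.** *Let Assumption 3.1 hold, and suppose that*
$$M\le\frac{\mu c_0}{16\sqrt N K},\qquad h_0\ge\frac{16NMD_\Omega}{\mu c_0}. \tag{3.3}$$
*If $x\in\Omega$ passes at $h_1,\dots,h_m$, then $\|x-x^*\|\le K\max\{e_-,h_m\}$.*

*Conversely, and without (3.3), if $\bar\tau\ge L+2+c_1+8\sqrt NM$ and $\|x-x^*\|\le e_-\le h_m$, then $x$ is a minimum at all scales.*

*Proof.* Suppose that $e=e(x)>K\max\{e_-,h_m\}$. Let $h=h_k$ be the first of $h_1,\dots,h_m$ with $e>Kh$. Then $\max\{\rho(x),h\}=e$, and (3.1) and (3.2) give
$$c_0e\le(\bar\tau+c_1)h+8\sqrt NMe^2/h<c_0e/2+8\sqrt NMe^2/h.$$
Thus $c_0h<16\sqrt NMe$. If $k>1$, then $e\le Kh/\mu$, which contradicts the first part of (3.3). If $k=1$, then $h=\mu h_0$ and $e\le\sqrt ND_\Omega$, which contradicts the second.

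For the converse, $\rho(x)\le h_k$ for every $k\le m$. Hence (3.1) and (3.2) give $r_{h_k}(x)\le(L+2+c_1+8\sqrt NM)h_k\le\bar\tau h_k$. $\square$

The bound on $h_0$ is condition (3.2) of [7], with $C_1=8N/\mu$ and $C_2=0$.

## 4. Convergence Results.

In this section we state the result for one scale, deduce the main theorem, and compare the hypotheses with those of [7]. Set
$$B_h=\{x\in\Omega\mid M\rho(x)^2\le h^2\},\qquad c=c_1+8\sqrt N.$$
When $M\le1$, (3.2) reduces on this set to
$$|r_h(x)-r(x)|\le\|\nabla_h\hat f(x)-\nabla f(x)\|\le ch,\qquad x\in B_h. \tag{4.1}$$
Let $\alpha_*$ be the largest of $1,\beta,\beta^2,\dots$ with $L\alpha_*<2(1-\sigma)$. The next result is proved in § 5.

**THEOREM 4.1.** *Let Assumption 3.1 hold with $M\le1$, and let $\bar\alpha\le\alpha_*$. There is $\bar\tau_1$, depending only on $N,L,c_0,c_1,\sigma,\beta$, with the following property. If $\bar\tau\ge\bar\tau_1$, $x_0\in\Omega$, and $h\ge M^{1/3}\rho(x_0)$, then* `projgrad`$(x_0,h)$ *stops successfully after finitely many steps. All its iterates lie in $B_h$, and each step lowers $\hat f$ by at least $\sigma\bar\alpha\bar\tau^2h^2$.*

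This covers the case $e(x_0)\ge e_-$, $\beta\le1/2$, $\sigma<1/4$ considered in [7]. The further condition $M^{1/3}/\bar\tau^2<\eta$ imposed there is not needed.

**THEOREM 4.2.** *Let Assumption 3.1 hold, let $\bar\alpha\le\alpha_*$, and let $\bar\tau\ge\bar\tau_0=\max\{\bar\tau_1,4c,c_0\sqrt N\}$. Suppose that*
$$M^{1/3}K\le\mu<1,\qquad h_0\ge D_\Omega/2,\qquad h_m\ge e_-.$$
*Then the following hold for every initial iterate in $\Omega$.*

(i) *Every call made by* `imfilter` *stops successfully, and the output satisfies $\|x-x^*\|\le Kh_m$.*

(ii) *The output of* `imfilter` *is a minimum at all scales if $\bar\tau\ge2c/(1-\mu)$. This condition is automatic when $\mu\le1/2$.*

(iii) `allscale` *terminates and returns a minimum at all scales, with no further condition on $\mu$.*

*Proof.* Note that $M<1$, since $K\ge1$. Initially $e(x)\le\sqrt ND_\Omega\le2\sqrt Nh_0\le Kh_0$.

Suppose that $e(x)\le Kh_{k-1}$ when the call at scale $h_k$ begins. Then $M^{1/3}e(x)\le h_k$ and $M^{1/3}e_-\le h_k$, so Theorem 4.1 applies. The call returns a point $x\in B_{h_k}$ that passes at scale $h_k$. By (3.1) and (4.1),
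$$c_0e(x)\le r(x)\le(\bar\tau+c)h_k\le c_0Kh_k. \tag{4.2}$$
Part (i) follows by induction.

The output passes at $h_m$ and lies in $B_{h_m}\subset B_{h_k}$ for each $k<m$. For such $k$ we have $h_m\le\mu h_k$, so (4.1) and (4.2) give
$$r_{h_k}(x)\le(\bar\tau+c)h_m+ch_k\le(\mu\bar\tau+2c)h_k.$$
The right side is at most $\bar\tau h_k$ under the condition in (ii).

Finally, the argument for (i) applies to every sweep of `allscale`. Each step lowers $\hat f$ by at least $\sigma\bar\alpha\bar\tau^2h_m^2$, and $\hat f$ is bounded on $\Omega$. So some sweep takes no step, which proves (iii). $\square$

We close this section with the two conditions that do not appear in the theorem statements of [7].

*The condition on $\bar\alpha$.* The argument of [7, Lemma 5.4] has $\sigma<1/4$ and needs the line search to try a step in $[1/(2L+8M),\,3/(2L+8M)]$. Any such step satisfies $L\alpha<2(1-\sigma)$, so that requirement implies $\bar\alpha\le\alpha_*$. Some condition of this kind is unavoidable. For $f(x)=Lx^2/2$, $\phi=0$, centered differences, and inactive bounds, (2.1) holds at $x\ne0$ exactly when $L\alpha\le2(1-\sigma)$.

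*The condition in* (ii). Theorem 4.2 of [7] asserts the conclusion of (ii) for all $\bar\tau$ above a threshold. If the threshold may depend on $\mu$, that assertion is what we have proved. The threshold computed in [7] does not depend on $\mu$, and in that form the assertion is false. In the following example $N,L,c_0,c_1$ are fixed and $\bar\tau\ge2$ is arbitrary.

Take $\Omega=[0,8]$, $f'(x)=\min\{x,1\}$, forward differences, and $\sigma<1/4$. Then $x^*=0$, $L=1$, $c_0=1/8$, $c_1=1/2$, and $\alpha_*=1$. Choose $\epsilon\in(0,1/4]$ with $\epsilon^{1/3}K\le4/5$, and choose $\mu\in(1/(1+\epsilon),1)$. Since $\mu>4/5$, there are $h_0\in[4,5]$ and $m\ge2$ with $h_m=1/\bar\tau$. Let $\phi$ vanish except for
$$\phi(3+h_m)=\epsilon h_m,\qquad \phi(2-\epsilon+h_{m-1})=\epsilon h_{m-1}.$$
Because $h_{m-1}<1$, Assumption 3.1 holds with $M=\epsilon$ and $e_-=h_m$. The displayed hypotheses of Theorem 4.2 hold as well.

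Start at $x=3$. At each scale before $h_m$ the difference quotient is $1$, and $x$ passes. At $h_m$ the quotient is $1+\epsilon$, so $x$ fails and the full step to $2-\epsilon$ is accepted. There the quotient is $1$, and the sweep ends. But at scale $h_{m-1}$ the quotient at $2-\epsilon$ is $1+\epsilon>1/\mu=\bar\tau h_{m-1}$. The full step to $1-2\epsilon$ lowers $\hat f$ by at least $1-\epsilon>\sigma(1+\epsilon)^2$ and is accepted. The output is therefore not a minimum at all scales.

## 5. Proof of Theorem 4.1.

Throughout this section Assumption 3.1 holds and $M\le1$. For $x,z\in\Omega$, $0<\alpha\le1$, and $y=x(\alpha)$, we have
$$\alpha\nabla_h\hat f(x)^T(y-z)\le(x-y)^T(y-z), \tag{5.1}$$
$$\alpha r_h(x)\le\|x-y\|\le r_h(x). \tag{5.2}$$
The first inequality characterizes the projection. The second holds because $|x^i-y^i|$ is the smaller of $\alpha|\nabla_h\hat f(x)^i|$ and the distance from $x^i$ to the bound it moves toward.

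We need one lemma about $f$ and one about $\hat f$.

**LEMMA 5.1.** *For all $z\in\Omega$, $f(z)-f(x^*)\ge c_0e(z)^2/2$.*

*Proof.* Let $0<\lambda<c_0$, and let $y$ minimize $f-\lambda e^2/2$ on the compact set $\Omega$. Then $y=\mathcal P(y-\nabla f(y)+\lambda(y-x^*))$, so $c_0e(y)\le r(y)\le\lambda e(y)$. Hence $y=x^*$, that is, $f-\lambda e^2/2\ge f(x^*)$ on $\Omega$. Let $\lambda\to c_0$. $\square$

**LEMMA 5.2.** *If $x\in B_h$, $z\in\Omega$, and $\|z-x\|\le t$, then*
$$|\hat f(z)-\hat f(x)-\nabla_h\hat f(x)^T(z-x)|\le E(t):=(L/2+M)t^2+(c+2)h(t+h).$$

*Proof.* By Taylor's theorem and (4.1), the left side is at most $Lt^2/2+cht+|\phi(x)|+|\phi(z)|$. Here $|\phi(x)|\le h^2$ and $|\phi(z)|\le M(\rho(x)+t)^2\le h^2+2ht+Mt^2$. $\square$

To prove the theorem, put
$$b=L+2+c,\qquad A=2b^3+\frac1{4\alpha_*},\qquad \bar\tau_1=\max\left\{\frac1{\alpha_*},\ \frac{3b}{1-\sigma-L\alpha_*/2},\ \frac{4Ab}{c_0}\right\}.$$
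We have not tried to make $\bar\tau_1$ small.

Let $\rho_0=\rho(x_0)$. The hypothesis on $h$ gives $x_0\in B_h$, so we are done if $x_0$ passes. Otherwise $\bar\tau h<r_h(x_0)\le b\max\{\rho_0,h\}$, by (3.1) and (4.1). Since $\bar\tau\ge b$, this forces
$$h<\rho_0,\qquad r_h(x_0)\le b\rho_0,\qquad M\le M^{1/3}\le h/\rho_0<b/\bar\tau. \tag{5.3}$$

*The line search succeeds in $B_h$.* Suppose that $x\in B_h$ does not pass, and let $t=\|x-x(\alpha_*)\|$. By (5.2), $t\ge\alpha_*\bar\tau h\ge h$. Using this and $M<b/\bar\tau$, we get
$$E(t)\le\left(\frac L2+M\right)t^2+2bht\le\left(\frac{L\alpha_*}2+\frac{3b}{\bar\tau}\right)\frac{t^2}{\alpha_*}\le(1-\sigma)\frac{t^2}{\alpha_*}.$$
Lemma 5.2, and (5.1) with $z=x$, now give
$$\hat f(x)-\hat f(x(\alpha_*))\ge t^2/\alpha_*-E(t)\ge\sigma t^2/\alpha_*.$$
So the line search accepts some $\alpha\ge\alpha_*\ge\bar\alpha$. By (2.1) and (5.2), the step lowers $\hat f$ by at least $\sigma\alpha r_h(x)^2\ge\sigma\bar\alpha\bar\tau^2h^2$.

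*The iterates stay in $B_h$.* Let $x_1=x_0(\alpha)$ be the first iterate. Use (5.1) with $z=x^*$, together with $u^Tv\le\|u+v\|^2/4$, to get
$$\nabla_h\hat f(x_0)^T(x_1-x^*)\le\rho_0^2/(4\alpha_*).$$
By (5.2) and (5.3), both $x_1$ and $x^*$ are within $b\rho_0$ of $x_0$. Also $E(b\rho_0)\le(b^3/2+b(b+1))\rho_0^2\le b^3\rho_0^2$, since $h<\rho_0$ and $b\ge10$. Apply Lemma 5.2 at $x_0$ to each of these two points and subtract. The result is
$$\hat f(x_1)-\hat f(x^*)\le A\rho_0^2. \tag{5.4}$$

We claim that every $z\in\Omega$ with $\hat f(z)\le\hat f(x_1)$ lies in $B_h$. This is clear if $\rho(z)\le\rho_0$. Otherwise $\rho(z)=e(z)>e_-$, so $|\phi(z)|+|\phi(x^*)|\le2Me(z)^2$. By (5.3) and the choice of $\bar\tau_1$, we have $2M\le AM^{1/3}\le c_0/4$. Lemma 5.1 and (5.4) then give
$$\frac{c_0}4e(z)^2\le\hat f(z)-\hat f(x^*)\le A\rho_0^2\le\frac{c_0}4M^{-1/3}\rho_0^2.$$
Hence $M\rho(z)^2\le M^{2/3}\rho_0^2\le h^2$, as claimed.

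Since every step lowers $\hat f$, all iterates lie in $B_h$, and the line search never fails. Each step lowers $\hat f$ by at least $\sigma\bar\alpha\bar\tau^2h^2$, and $\hat f$ is bounded on $\Omega$. Therefore `projgrad` stops successfully after finitely many steps. $\square$
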